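# A direct proof of correctness for the Max-Min Parents and Children algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Tsamardinos, Brown and Aliferis (2006) that the Max-Min Parents and Children algorithm (*MMPC*) returns exactly the parents and children of its target. The assumptions are the original ones: a faithful distribution, correct independence tests, and a nonnegative measure of association that vanishes exactly at independence. The proof works from the definitions and invokes no earlier result. It needs neither *d*-separation nor a description of the algorithm's intermediate false positives.

**Keywords** Bayesian networks · Structure learning · Faithfulness

## 1. Introduction

Learning a Bayesian network is much easier once the neighbors of each variable are known. The Max-Min Hill-Climbing algorithm (Tsamardinos, Brown & Aliferis, 2006) finds them with *MMPC*. This procedure builds a candidate set for each variable and reports two variables as neighbors when each is a candidate of the other. Theorem 3 of that paper states that the result is correct under faithfulness, given exact tests and a matching measure of association.

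The original proof rests on two pieces of theory. One is a quoted characterization of adjacency in faithful networks, usually derived from the completeness of *d*-separation. The other is a description of the false positives that a candidate set can contain, which is applied at both ends of a pair to reach a contradiction.

In this paper we do without both. An edge is handled by a single coin toss, copied along that edge. A missing edge is handled by a single test, at an endpoint chosen in advance.

Sections 2 and 3 give the definitions, the algorithm and the theorem. Section 4 credits earlier work and Section 5 compares the arguments. Appendix A contains the entire proof.

## 2. Background

Let $\mathcal V$ be a finite set of discrete variables with joint distribution $P$. As usual, the domain of each variable has at least two values. We write $Ind_P(X;Y\mid\mathbf Z)$ when $X$ and $Y$ are independent given $\mathbf Z$. The set $\mathbf Z$ never contains $X$ or $Y$.

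Let $\mathcal G$ be a directed acyclic graph on $\mathcal V$. The parents of $T$ form the set $\mathbf{Pa}_T$, and its parents and children together form $\mathbf{PC}_T$. The *non-descendants* of $T$ are the other variables that cannot be reached from $T$ by a directed path.

**Definition 1.** A distribution satisfies the *Markov Condition* for $\mathcal G$ if each variable, given its parents, is independent of the set of its remaining non-descendants.

**Definition 2.** A conditional independence is *entailed* by $\mathcal G$ if it holds in every distribution on $\mathcal V$ that satisfies the Markov Condition for $\mathcal G$. The distribution $P$ is *faithful* to $\mathcal G$ if it satisfies the Markov Condition for $\mathcal G$ and all its conditional independencies are entailed by $\mathcal G$.

## 3. The Max-Min Parents and Children algorithm

The algorithm consults the data $\mathcal D$ through a test $Ind(X;T\mid\mathbf Z)$ and a measure of association $Assoc(X;T\mid\mathbf Z)$. Define

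$$MinAssoc(X;T\mid\mathbf Z)=\min_{\mathbf S\subseteq\mathbf Z}Assoc(X;T\mid\mathbf S).$$

Algorithm 1 builds the candidate set $\mathbf{CPC}$ of a target $T$. Algorithm 2 keeps the mutual candidates.

**Algorithm 1** $\overline{MMPC}(T,\mathcal D)$

1. Set $\mathbf{CPC}=\emptyset$.
2. *Phase I.* While some $X\notin\mathbf{CPC}\cup\{T\}$ has $MinAssoc(X;T\mid\mathbf{CPC})>0$, add to $\mathbf{CPC}$ one such $X$ for which this value is largest.
3. *Phase II.* For each $X\in\mathbf{CPC}$ in turn, remove $X$ if $Ind(X;T\mid\mathbf S)$ holds for some $\mathbf S\subseteq\mathbf{CPC}\setminus\{X\}$.
4. Return $\mathbf{CPC}$.

**Algorithm 2** $MMPC(T,\mathcal D)$

1. Return the set of all $X\in\overline{MMPC}(T,\mathcal D)$ such that $T\in\overline{MMPC}(X,\mathcal D)$.

Ties in Phase I and the order of Phase II are arbitrary. Every call terminates, because a variable is added at most once and considered for removal at most once.

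We keep the three assumptions of Tsamardinos, Brown and Aliferis (2006):

1. The distribution $P$ that generates $\mathcal D$ is faithful to some directed acyclic graph.
2. $Assoc(X;T\mid\mathbf Z)$ is nonnegative, and it is zero exactly when $Ind(X;T\mid\mathbf Z)$ holds.
3. The test $Ind(X;T\mid\mathbf Z)$ holds exactly when $Ind_P(X;T\mid\mathbf Z)$ does.

**Theorem 1** (Tsamardinos, Brown & Aliferis, 2006, Theorem 3). *Under Assumptions 1–3, let $\mathcal G$ be any directed acyclic graph to which $P$ is faithful. For every $T\in\mathcal V$, the output of $MMPC(T,\mathcal D)$ is the set $\mathbf{PC}_T$ of $\mathcal G$.*

The proof is in Appendix A. Since the algorithm never refers to $\mathcal G$, it follows that $\mathbf{PC}_T$ is the same in all such graphs. This fact need not be established beforehand.

## 4. Related work

The closest argument is Appendix A of Tsamardinos, Brown and Aliferis (2006). Their Lemma 1 shows that true neighbors survive Algorithm 1, by appeal to the adjacency criterion stated as their Theorem 1. Their Lemma 2 shows that every other survivor is a descendant of the target. Two applications of Lemma 2 then turn a mutual false positive into a directed cycle. Peña et al. (2007) use the same descendant argument for a related algorithm.

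Aliferis et al. (2010) treat a family of algorithms that includes *MMPC*. They introduce an extended neighborhood, consisting of the variables that no subset of $\mathbf{PC}_T$ makes independent of $T$. They then show that two non-adjacent variables cannot each lie in the other's extended neighborhood. That lemma is restated as Lemma 4 of Niinimäki and Parviainen (2012).

Both ingredients of our proof have precedents. That non-adjacent variables are separated by the parents of one of them is classical (Verma & Pearl, 1990; Spirtes, Glymour & Scheines, 2000). It underlies the *PC* algorithm, and the original Lemma 2 already observes that Phase II conditions on the target's parents. Refuting an entailment by constructing a distribution along a path is the method of the completeness proofs for *d*-separation (Geiger & Pearl, 1990; Meek, 1995). Our coin is a deterministic, one-edge instance of that method. Evans (2021) gives far more general constructions that make two variables equal.

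The property that adjacent variables are dependent given every set is called Adjacency-Faithfulness by Ramsey, Spirtes and Zhang (2006), who derive it through *d*-separation.

## 5. The direct proof vs. the earlier proofs

There are two main differences. The first is that the present proof imports nothing. The usual route from Definition 2 to the dependence of adjacent variables introduces colliders and blocked paths, and then uses the theorem that every entailed independence is a *d*-separation. That theorem must handle arbitrary connecting paths, whereas *MMPC* needs only single edges, where the witness can be checked by inspection. This saving concerns faithfulness defined by entailment. If faithfulness is instead defined by *d*-separation, the coin can be skipped, since an edge cannot be blocked, and the rest of our proof is unchanged.

The second difference is that false positives are never described. The earlier proofs fix a target, determine what may survive in its candidate set, and then compare two such sets. We use the symmetry of Algorithm 2 at the outset to choose which variable of the pair is the target. One test in one call then excludes the pair. The descendant lemma, the extended neighborhood and the closing contradiction all become unnecessary.

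## 6. Conclusion

The correctness of *MMPC* under its original assumptions follows directly from the definitions. The original argument was already brief once its background was granted, and we use the same separating set. The simplification lies in removing that background and the intermediate analysis of false positives. Like the original, the result concerns exact tests and gives no finite-sample guarantee.

## Appendix A: Proof of correctness

**Proof of Theorem 1:** For each variable $W$, let $C(W)$ be the output of an arbitrary run of $\overline{MMPC}(W,\mathcal D)$. By Algorithm 2, it suffices to show for distinct $X,Y$ that

$$X\text{ and }Y\text{ are adjacent in }\mathcal G\iff X\in C(Y)\text{ and }Y\in C(X).$$

Both sides are symmetric and $\mathcal G$ is acyclic, so we may name the pair so that $X$ is a non-descendant of $Y$. Then either $X\to Y$ or the two are not adjacent.

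*Case 1: $X\to Y$.* Consider the distribution in which $X$ is a fair coin, $Y$ is a copy of $X$, and all other variables are constant. (Label two values of each of $X$ and $Y$ heads and tails.) It satisfies the Markov Condition for $\mathcal G$: the non-descendants of $X$ are all constant, and every variable other than $X$ is constant given its parents. In this distribution $X$ and $Y$ are dependent given any $\mathbf Z$, because $\mathbf Z$ is constant. Hence $\mathcal G$ entails no conditional independence of $X$ and $Y$, and by faithfulness none holds in $P$.

By Assumptions 2 and 3, every association between the two is positive and no test declares them independent. With either one as the target, Phase I therefore cannot stop without adding the other, and Phase II cannot remove it. Thus $X\in C(Y)$ and $Y\in C(X)$.

*Case 2: $X$ and $Y$ are not adjacent.* The Markov Condition gives $Ind_P(X;Y\mid\mathbf{Pa}_Y)$. Consider the run with target $Y$. By Case 1, applied to the edges into $Y$, we have $\mathbf{Pa}_Y\subseteq\mathbf{CPC}\setminus\{X\}$ throughout Phase II. So if Phase I added $X$, then Phase II removes it, since the test with $\mathbf S=\mathbf{Pa}_Y$ holds by Assumption 3. Thus $X\notin C(Y)$. ∎
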